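# Sharp complexity of randomized fixed decrease search

Claude

*Autonomous unpublished manuscript*

**Abstract** The black box solver **VRBBO** of Kimiaei and Neumaier probes $R$ random lines at a time. When all of them fail, it permanently lowers its threshold for sufficient decrease. We determine how $R$ should be chosen for the core of this method, in which the step length is tied to the threshold and extrapolation is bounded.

Let $N=nLF/\varepsilon^2$, where $n$ is the dimension, $L$ the Lipschitz constant of the gradient, and $F$ the initial optimality gap. Suppose that $\varepsilon$ is small, the estimate of $L$ has the right order, and the initial threshold lies in $[F/n,F]$. Then the worst case expected number of evaluations needed to reach gradient norm $\varepsilon$ is $e^{\Theta(N)}$ for $R=1$, and
$$\Theta\big(N^{R/(R-1)}+RN/\log N\big)\qquad\text{for } 2\le R\le n\log N .$$
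In this range the order $N$ is attained exactly when $R=\Theta(\log N)$. For fixed $R<n$, no other fixed distribution of the $R$ directions improves the exponent. Similar bounds hold in the convex and strongly convex cases, and are sharp for $R$ up to logarithmic size. Finally, for fixed $R$ the stopping test of **VRBBO** fails on $\frac12\|x\|^2$ in high dimensions, whatever line search is used. For the core method, a logarithmic $R$ repairs it.

**Keywords** Derivative-free optimization · complexity bounds · random directions · sufficient decrease · line search

**AMS Subject Classification:** primary 90C56.

## 1 Introduction

We consider the unconstrained minimization of $f:\mathbb R^n\to\mathbb R$, $n\ge2$, from function values alone. The fixed decrease search of Kimiaei & Neumaier [7] repeats **sweeps** of $R$ random line searches and accepts only gains above a threshold $\Delta$. A sweep without any such gain reduces $\Delta$, and $\Delta$ is never raised again.

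The analysis in [7] favours a small constant $R$, while the experiments there favour $R$ of order $n$. Since one unlucky sweep affects the whole remaining run, it is natural to ask how many lines a sweep really needs.

### 1.1 Related work

Direct search is surveyed by Dzahini et al. [3]. Vicente [10] bounded its complexity in the deterministic case, and Konečný & Richtárik [8] analysed a deterministic variant whose steps only shrink.

The closest work concerns random polling. Gratton et al. [4] showed that a constant number of directions suffices if the step grows after each success. They also pointed out the advantage of opposite pairs $\pm d$. Without growth, their hypothesis demands a good direction with probability one.

Huang & Zhang [6] proved non-convergence results that cover steps without growth. They need a positive probability that no polled direction is a descent direction, which excludes opposite pairs with a continuous distribution. Neither theory therefore covers the method studied here. Bergou et al. [2] poll $\pm d$ with prescribed step sizes, and Hare et al. [5] compute the expected decrease of a single iteration on linear functions.

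### 1.2 Known complexity results

Norms are Euclidean and logarithms are natural.

**Assumptions.**

(A1) The gradient $g$ of $f$ is Lipschitz continuous with constant $L$.

(A2) $\widehat f:=\inf f$ is finite.

We write $v(x):=f(x)-\widehat f$ and $F:=v(x^0)$, where $x^0$ is the starting point. These assumptions imply
$$\|g(x)\|^2\le 2Lv(x).\tag{1}$$
Table 1 lists earlier results for reaching $\|g\|\le\varepsilon$.

| method | step control | complexity |
|---|---|---|
| deterministic direct search [8,10] | growth not needed | $\mathcal O(nN)$ |
| three point method [2] | prescribed | $\mathcal O(N)$ |
| probabilistic direct search [4] | growth after success | $\mathcal O(N)$ |
| independent one-sided directions [6] | no growth | may not converge |
| **VRBBO-basic** [7] | threshold only decreases | $\mathcal O(RN)$ stated; see Section 6 |

Table 1: Earlier results in the nonconvex case, with $N=nLF/\varepsilon^2$.

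### 1.3 Our contribution

**The method analysed.** We study **VRBBO-core** (Algorithm 1), whose step length is proportional to $\sqrt\Delta$, as in the proofs of [7]. It differs from **VRBBO-basic** in three ways. The Lipschitz estimate is fixed, steps are neither clipped nor multiplied by stored factors, and an extrapolation returns its best point. Theorem 7 is the only result that also covers **VRBBO-basic** itself.

**Matching bounds.** Table 2 summarizes Section 4. Two effects compete.

- A step that is a fraction $u$ of the ideal length needs about $N/u$ lines, and a sweep fails with probability about $u^R$. So the step shrinks until $Nu^{R-1}\approx1$.
- If $R$ is large, an overlong step survives even when only a fraction $(\log N)/R$ of the lines succeed.

| case | $N$ | $R=1$ | $R\ge2$ | sharp for |
|---|---|---|---|---|
| general | $nLF/\varepsilon^2$ | $e^{\Theta(N)}$ | $\Phi_R(N)$ | $R\le n\log N$ |
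| convex | $nLr/\varepsilon$ | $e^{\Theta(N)}$ | $\Phi_R(N)$ | $R\le8\log N$ |
| $\sigma$-strongly convex | $nL/\sigma$ | $e^{\Theta(NJ)}$ | $J\,\Phi_R(N)$ | $R\le8\log N$ |

Table 2: Worst case expected cost of **VRBBO-core** under (A1), (A2) and (A3) below. Here $\Phi_R(N):=N^{R/(R-1)}+RN/\log N$, $J:=\log(\sigma F/\varepsilon^2)$, and $r$ is the radius of the initial level set. Sharpness requires small $\varepsilon$ and, in the last row, $L/\sigma$ above a constant.

In particular, on a quadratic, passing from one line per sweep to two replaces a power of $1/\varepsilon$, with exponent of order $nL/\sigma$, by $\log(1/\varepsilon)$.

**Other distributions.** Section 5 shows that, for fixed $R<n$, the exponent $R/(R-1)$ cannot be improved by any fixed joint distribution of the directions.

**The stopping test.** Section 6 gives a counterexample to the guarantee stated in [7] for constant $R$, and a valid replacement for **VRBBO-core**.

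## 2 The multi-line search

### 2.1 Probing a line

Let $\lambda>0$ be an estimate of $L$. To a threshold $\Delta$ we associate the step
$$\delta:=\sqrt{2\Delta/\lambda}.$$
The **gain** of a point $y$ over the current point $x$ is $f(x)-f(y)$.

To probe the line with unit direction $d$, we evaluate $f(x+\delta d)$ and, unless its gain exceeds $\Delta$, also $f(x-\delta d)$. The line **succeeds** if one of these gains exceeds $\Delta$. In that case any extrapolation rule may evaluate up to $n_e$ more points of the line within distance $\rho\delta$ of $x$, where $\rho\ge1$. The best point evaluated then replaces $x$. Otherwise the line **fails** and $x$ is kept.

**Proposition 1** *Assume (A1) and put $\beta:=|g(x)^Td|$.*

*(i) If $\beta>(L+\lambda)\delta/2$, the line succeeds. If $\beta\ge(L+\lambda)\delta$, it gains at least $\beta\delta/2$.*

*(ii) If $f$ is convex, the line gains at most $\rho\beta\delta$, and it fails if $\beta\delta\le\Delta$.*

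*Proof* (i) The uphill trial point gains at most $-\beta\delta+L\delta^2/2<0$. The downhill one gains at least $\beta\delta-L\delta^2/2>\Delta$. Both claims follow.

(ii) By convexity, $x+\alpha d$ gains at most $|\alpha|\beta$. □

### 2.2 Directions from the cube

As in [7], $d=p/\|p\|$ with $p$ uniform in $[-\frac12,\frac12]^n$. For a unit vector $q$ put $\xi:=\sqrt n\,|q^Td|\le\sqrt n$. When a line through $x$ is probed, $\xi$ refers to $q=g(x)/\|g(x)\|$.

The analysis in [7] uses a bound of Pinelis [9] on the median of $\xi$. We need its distribution near zero, from both sides.

**Proposition 2** *For every unit vector $q$ we have $\mathbf E\xi^2=1$ and*
$$s/30\le\Pr(\xi\le s)\le\sqrt2\,s\qquad(0\le s\le1).\tag{2}$$
*If $q=e_1$, then $\xi$ has no atoms and $\mathbf E[\xi^2\mathbf 1_{\xi^2>12}]\le35/n$.*

The proof is in Section 8.1.

### 2.3 The algorithm

**Algorithm 1 VRBBO-core**

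**Input.** The starting point $x^0$.

**Tuning parameters.** $R\ge1$, $Q>1$, $\Delta_{\max}>0$, $\lambda$, $\rho$, $n_e$.

1. Set $x:=x^0$ and $\Delta:=\Delta_{\max}$.
2. (Sweep) Repeat $R$ times: draw a new independent direction and probe the line through the current point.
3. (Reduction) If all $R$ lines failed, the sweep **fails**; set $\Delta:=\Delta/Q$.
4. Go to step 2.

A reduction multiplies $\delta$ by $\theta:=Q^{-1/2}$. The values of $\delta$ are called **levels**. We assume

(A3) $F/n\le\Delta_{\max}\le F$.

Let $T$ be the number of lines probed until the current point first satisfies $\|g(x)\|\le\varepsilon$. The number of evaluations lies between $T$ and $(n_e+2)T+1$, so it suffices to estimate $T$.

Unless stated otherwise, positive constants $c,C$ and those hidden in $\mathcal O,\Omega,\Theta$ depend only on $Q$, $\rho$ and $\lambda/L$. In particular they do not depend on $n$ or $R$. We write $C_0$ for a sufficiently large constant of this kind.

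A **visit** is a maximal run of consecutive lines with the same $x$ and $\delta$. It ends with a success or with a reduction.

**Proposition 3** *Let $N\ge2$. Select visits by any rule that uses only the history up to their start. The total numbers $n_l,n_s,n_r$ of lines, successes and reductions in the selected visits satisfy*
$$\mathbf En_l\le\Big(2+\frac{8R}{\log N}\Big)\mathbf En_s+2R\sqrt N\,\mathbf En_r .$$

*Proof* Condition on the start of a visit. Its lines succeed independently with a common probability $\omega$. It ends with a reduction exactly if its first $j$ lines fail, where $j<2R$ is determined by its position in the sweep. Its expected length $e$ therefore satisfies
$$\omega e=1-(1-\omega)^j=\Pr(\text{success}).$$

Put $\omega_0:=\min\{\frac12,\frac{\log N}{8R}\}$. If $\omega\ge\omega_0$, then $e\le\Pr(\text{success})/\omega_0$. Otherwise
$$\Pr(\text{reduction})=(1-\omega)^j\ge \exp(-4R\omega_0)\ge N^{-1/2},$$
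so $e\le2R\sqrt N\Pr(\text{reduction})$. Summing over the selected visits gives the claim. □

## 3 The cost of irreversible reductions

Both bounds of this section compare the risk of a reduction with the progress made while that risk is taken.

### 3.1 An upper bound

Let $m:[0,F]\to(0,\infty)$ be nondecreasing, and suppose that
$$\|g(x)\|\ge m(v(x))\quad\text{whenever } v(x)\le F\text{ and }\|g(x)\|>\varepsilon .$$
Define
$$I:=\int_0^F\frac{nL\,dv}{m(v)^2},\qquad M:=\sup_{0\le v\le F}\int_0^F\frac{nL\,m(v)\,ds}{m(\max\{s,v\})^3},\qquad D:=1+\log\frac{nLF}{m(0)^2}.$$

**Theorem 1** *Assume (A1)–(A3) and $\|g(x^0)\|>\varepsilon$.*

*(i) If $R\ge2$, $N\ge2$ and $M\le2N$, then*
$$\mathbf ET\le CI\Big(N^{1/(R-1)}+\frac R{\log N}\Big)+CR\sqrt N\,D .$$

*(ii) If $R=1$, then $\mathbf ET\le C(Ie^{CI}+D)$.*

*Proof* Put
$$\ell(v):=\frac{\theta\,m(v)}{4(L+\lambda)\sqrt n},\qquad G(v):=\frac\lambda2\ell(v)^2=\frac{\lambda\,m(v)^2}{32Qn(L+\lambda)^2}.\tag{3}$$
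Then $\int_0^F dv/G(v)\le CI$. By (1), $m(F)^2\le2LF$, so $G(F)\le F/n\le\Delta_{\max}$. Hence the initial step satisfies $\delta_0\ge\ell(F)$.

Let $v_k$ and $\delta_k$ be the gap and the step before line $k=0,1,\dots$, and put
$$h_k:=\frac{\delta_k}{\ell(v_k)},\qquad Y_k:=\frac{v_k-v_{k+1}}{G(v_k)}.$$
Since $G$ is nondecreasing, $\sum_kY_k\le CI$. Call a line $k<T$ **short** if $h_k\le1$, and **long** otherwise. Let $S$ be the set of short lines.

*Step 1: long lines.* A long success has $Y_k>1$, so there are at most $CI$ of them. Reductions at long steps occur at distinct thresholds in $(G(0),F]$, so there are at most $CD$ of them.

For $R=1$ this gives at most $C(I+D)$ long lines. For $R\ge2$, Proposition 3 bounds their expected number by
$$CI(1+R/\log N)+CR\sqrt N D .$$

*Step 2: one short line.* By Proposition 1(i), a short line can fail only if $\xi\le\theta h_k/8$. If $\xi\ge\frac14$, then $\beta\ge(L+\lambda)\ell(v_k)$, and the line gains at least $h_kG(v_k)$. By (2), conditionally on the past,
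$$\Pr(\text{line }k\text{ fails})\le\theta h_k/4,\qquad\Pr(Y_k\ge h_k)\ge\tfrac12 .\tag{4}$$
In particular, the conditional mean of $Y_k$ is at least $h_k/2$.

Let $\delta(v)$ be the infimum of $\delta_k$ over all $k<T$ with $v_k\ge v$. For $v\in(v_{k+1},v_k]$ we have $\delta(v)\le\delta_k$, and $\ell/G$ is nonincreasing. Therefore
$$\mathbf E|S|\le2\,\mathbf E\sum_{k\in S}\frac{Y_k}{h_k}\le2\int_0^F\mathbf E\Big[\frac{\ell(v)}{\delta(v)}\Big]\frac{dv}{G(v)} .\tag{5}$$

*Step 3: the smallest step for $R\ge2$.* Every step entering $\delta(v)$ equals $\delta_0$ or $\theta\delta_k$, where $k<T$ is the first line of a failed sweep and $v_k\ge v$. If this line is long, then $\delta_k>\ell(v)$. Hence
$$\Big(\frac{\theta\ell(v)}{\delta(v)}\Big)^{R-1}\le1+\sum_k\Big(\frac{\ell(v)}{\delta_k}\Big)^{R-1},$$
where the sum runs over those $k\in S$ with $v_k\ge v$ that begin a failed sweep.

All lines of a failed sweep pass through the same point. By (4), a sweep beginning at $k\in S$ thus fails with conditional probability at most $h_k^R$. The expectation of the sum is therefore at most
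$$\mathbf E\sum_{k\in S,\ v_k\ge v}h_k\Big(\frac{\ell(v)}{\ell(v_k)}\Big)^{R-1}\le2\,\mathbf E\sum_{k:\ v_k\ge v}Y_k\frac{\ell(v)}{\ell(v_k)}\le CM .$$
In the last step, each term is bounded by a constant times the part of the integral defining $M$ over $(v_{k+1},v_k]$.

Jensen's inequality gives
$$\mathbf E[\ell(v)/\delta(v)]\le\theta^{-1}(1+CM)^{1/(R-1)}\le CN^{1/(R-1)} .$$
Together with (5) and Step 1, this proves (i).

*Step 4: the smallest step for $R=1$.* Let $Z$ be the number of failed short lines. The initial step, and the step after any long failure at a gap of at least $v$, both exceed $\theta\ell(v)$. Hence $\delta(v)\ge\theta^{Z+1}\ell(v)$.

For $k\in S$, let $X_k:=\theta^{-1}$ if the line fails and $X_k:=2^{-Y_k}$ otherwise. For $k\notin S$, let $X_k:=1$. By (4), the conditional mean of $X_k$ for $k\in S$ is at most
$$1+(\theta^{-1}-1)\frac{\theta h_k}4-\frac{1-2^{-h_k}}2\le1,$$
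because $1-2^{-h}\ge h/2$ on $[0,1]$.

The partial products of the $X_k$ thus form a nonnegative supermartingale. As $\sum Y_k\le CI$, we obtain $\mathbf E\theta^{-Z}\le2^{CI}$. Now (5) and Step 1 give (ii). □

### 3.2 A lower bound

Let $f$ be convex and $W>0$. A **stage** begins at a stopping time and ends with the line at which the total gain since its beginning reaches $W$. We assume that $0<\|g(x)\|\le\gamma$ at every current point from which a line of the stage is probed. We also assume that there are $0<a\le1\le b$ such that, conditionally on the past:

(S1) For a sweep beginning in the stage, $\Pr(\max_t\xi_t\le s)\ge(as)^R$ for $0<s\le1$. Here $\xi_1,\dots,\xi_R$ refer to the gradient at the start of the sweep.

(S2) In each sweep, the sum of $\xi^2$ over the lines belonging to the stage has mean at most $bR$.

By Proposition 2, directions from the cube satisfy both conditions with $a=1/30$ and $b=1$. Put
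$$u:=\frac{\sqrt n\,\lambda\delta}{2\gamma},\qquad H:=\frac{2\rho\gamma^2}{n\lambda},\qquad K:=\frac WH .$$
By Proposition 1(ii), a line of the stage fails if $\xi\le u$, and
$$\text{its gain is at most }Hu\xi\,\mathbf 1_{\xi>u}\le H\min\{u\xi,\ \xi^2\mathbf 1_{\xi>u}\}.\tag{6}$$

**Theorem 2** *Assume (S1), (S2) and $K\ge n$. With probability at least $\frac12$, the stage contains*

*(i) at least $cK^{R/(R-1)}-2R$ lines if $R\ge2$, where $c>0$ depends only on $a,b,Q$;*

*(ii) at least $\lfloor aK/(2b)\rfloor$ reductions before its end if $R=1$.*

*Proof* All gains and sweeps below are counted within the stage. By (6), (S2) and the Cauchy–Schwarz inequality, a sweep at level $u$ gains at most $HbR\min\{u,1\}$ in expectation. It gains nothing if $u\ge\sqrt n$. By (S1), the expected number of sweeps beginning at level $u$ is at most $(a\min\{u,1\})^{-R}$.

(i) Let $0<u_*\le1$. There are $\mathcal O(\log 2n)$ levels in $[1,\sqrt n)$, and the levels in $[u_*,1)$ contribute a geometric sum. Allowing for one incomplete sweep at the start, the expected gain in the first $k$ sweeps is at most
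$$H\big(B\log 2n+Bu_*^{1-R}+kbRu_*\big),\qquad B:=C'bRa^{-R},\tag{7}$$
where $C'\ge1$ depends only on $Q$. Note that $B^{1/(R-1)}$ is bounded in terms of $a,b,Q$.

Suppose first that $8B\log2n\le K$. Choose
$$u_*:=(8B/K)^{1/(R-1)},\qquad k:=\lfloor K/(4bRu_*)\rfloor .$$
Then (7) is at most $W/2$. By Markov's inequality, the stage outlasts these $k$ sweeps with probability at least $\frac12$. It then has at least $(k-1)R\ge K/(4bu_*)-2R$ lines, as required.

Otherwise $K<8B\log2K\le16B\sqrt K$, so $K^{1/(R-1)}$ is bounded in terms of $a,b,Q$. Every sweep gains at most $HbR$ in expectation. The same argument with $k:=\lfloor K/(2bR)\rfloor$ gives at least $K/(2b)-2R$ lines, which suffices.

(ii) For $R=1$ the expected gain at each level is at most $Hb/a$, however small the step is. The first $\lfloor aK/(2b)\rfloor$ levels thus gain at most $W/2$ in expectation. Each of them has finitely many sweeps almost surely, so Markov's inequality gives the claim. □

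## 4 Complexity analysis of VRBBO-core

Throughout this section we assume (A1)–(A3). The lower bounds hold for every admissible extrapolation rule. We use the Huber function
$$\phi_\gamma(s):=\begin{cases}Ls^2/2&\text{if }|s|\le\gamma/L,\\ \gamma|s|-\gamma^2/(2L)&\text{otherwise.}\end{cases}$$
It is convex, and its derivative is $L$-Lipschitz.

### 4.1 The general case

**Theorem 3** *Let $LF\ge C_0\varepsilon^2$ and $N:=nLF/\varepsilon^2$.*

*(i) We have $\mathbf ET\le e^{CN}$ for $R=1$, and $\mathbf ET\le C\Phi_R(N)$ for all $R\ge2$.*

*(ii) For $1\le R\le n\log N$ there is a convex function with the given $L$ and $F$ for which, with probability at least $\frac12$,*
$$T\ge e^{cN}\quad(R=1),\qquad T\ge c\,\Phi_R(N)\quad(R\ge2).$$

*Proof* (i) Apply Theorem 1 with $m\equiv\varepsilon$. Then $I=M=N$ and $D=1+\log N$.

(ii) Let $f(x):=\phi_\gamma(q^Tx)$ with $\|q\|=1$ and $\gamma\in[2\varepsilon,2\varepsilon/\theta)$, and start at a point with $f(x^0)=F$. Since $C_0$ is large, $g(x)=\pm\gamma q$ wherever $f(x)\ge F/4$. No such point is $\varepsilon$-stationary. Consider the stage that begins at $x^0$, with $W:=F/2$. Then $K=\Theta(N)$ and $K\ge n$.

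CASE 1: $R=1$. By Theorem 2(ii), with probability at least $\frac12$ there are $j\ge cN$ reductions while $f>F/2$. Each later line gains at most $\rho\gamma\theta^j\delta_0$, and $\delta_0\le\sqrt{2F/\lambda}$. A further gain of $F/4$ therefore needs at least
$$c\,\theta^{-j}\sqrt{LF}/\varepsilon\ge\theta^{-j}$$
lines.

CASE 2: $2\le R\le8\log N$. Here $\Phi_R(N)\le9N^{R/(R-1)}$, and the term $2R$ is negligible. Theorem 2(i) gives the claim.

CASE 3: $8\log N<R\le n\log N$. Here $\Phi_R(N)=\mathcal O(RN/\log N)$. Take $q:=e_1$ and
$$\omega:=\frac{2\log N}R\in\Big[\frac2n,\frac14\Big).$$
Choose $u_*>0$ with $\Pr(\xi>u_*)=\omega$. By Proposition 2,
$$\mathbf E[\xi^2\mathbf 1_{\xi>u_*}]\le12\omega+35/n\le30\omega,\tag{8}$$
and hence $u_*^2\le30$.

By (A3), $\sqrt n\lambda\delta_0/(2u_*)\ge\sqrt{2\lambda F}/(2u_*)\ge2\varepsilon$. We may therefore choose $\gamma\in[2\varepsilon,2\varepsilon/\theta)$ so that one of the levels has $u=u_*$ exactly.

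At that level $\gamma\delta=2\gamma^2u_*/(\sqrt n\lambda)\le F/4$. During the stage, both trial points then lie in the same affine piece of $f$ as the current point. So a line succeeds exactly if $\xi>u_*$, and a sweep fails with probability $(1-\omega)^R\le N^{-2}$.

Consider the first $t:=\lfloor K/(120\omega)\rfloor$ lines. They meet at most $t/R+1\le CN$ sweeps. Hence the step falls below the level $u_*$ during these lines of the stage with probability at most $C/N\le\frac14$.

By (6) and (8), the lines among them that belong to the stage and have $u\ge u_*$ gain at most $30\omega Ht\le W/4$ in expectation. They reach the gain $W$ with probability at most $\frac14$. Thus, with probability at least $\frac12$, we have $T\ge t\ge cRN/\log N$. □

The first term of $\Phi_R(N)$ is $\mathcal O(N)$ exactly if $R=\Omega(\log N)$, and the second exactly if $R=\mathcal O(\log N)$. To choose a good $R$, it is therefore enough to know $N$ up to a fixed power.

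### 4.2 The convex case

**Theorem 4** *Let $f$ be convex, with a minimizer $\widehat x$ such that $\|x-\widehat x\|\le r$ whenever $f(x)\le f(x^0)$. Let $Lr\ge C_0\varepsilon$ and $N:=nLr/\varepsilon$. Then*
$$\mathbf ET\le e^{CN}\quad(R=1),\qquad\mathbf ET\le C\Phi_R(N)\quad(R\ge2).$$
*For $R\le8\log N$, both bounds are attained, up to the value of the constant, on $f(x)=\phi_{2\varepsilon}(\|x\|)$ with $\|x^0\|=r$.*

*Proof* Convexity gives $v(x)\le r\|g(x)\|$, so we may take $m(v):=\max\{\varepsilon,v/r\}$. Then $I\le2N$. For $v\ge\varepsilon r$, the integral defining $M$ is at most $\frac32nLr^2/v\le\frac32N$. For smaller $v$, the integrand is the same as for $v=\varepsilon r$. Since $F\le Lr^2/2$, we also have $D\le1+2\log N$. Theorem 1 gives the upper bounds.

For the stated function, $N\le nLF/\varepsilon^2\le2N$. Moreover $\|g\|\le2\varepsilon$, with equality wherever $f\ge F/4$. Cases 1 and 2 of the preceding proof use only these facts and convexity, so they apply again. □

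### 4.3 The strongly convex case

**Theorem 5** *Let $f$ be $\sigma$-strongly convex, $N:=nL/\sigma$, and $J:=\log(\sigma F/\varepsilon^2)\ge2$. Then*
$$\mathbf ET\le e^{CNJ}\quad(R=1),\qquad\mathbf ET\le CJ\,\Phi_R(N)\quad(R\ge2).$$
*If $L\ge C_0\sigma$ and $R\le8\log N$, both bounds are attained, up to the value of the constant, on $f(x)=\frac\sigma2\|x\|^2$.*

*Proof* Take $m(v):=\max\{\varepsilon,\sqrt{2\sigma v}\}$. Direct integration gives $I\le2NJ$ and $M\le\frac32N$, while $D=1+\log N+J$. Theorem 1 gives the upper bounds.

Now let $f(x)=\frac\sigma2\|x\|^2$. Since $C_0$ is large, $\lambda\ge8\rho\sigma$. By Proposition 1(ii), a success requires $\delta<2\sigma\|x\|/\lambda$. It thus moves $x$ by at most $\|x\|/4$ and leaves more than half of the function value.

Divide the run into consecutive stages. For a stage beginning at the value $f_i$, take $W:=f_i/2$ and $\gamma:=\sqrt{2\sigma f_i}$. Then
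$$K=\frac{n\lambda}{8\rho\sigma}=\Theta(N),\qquad K\ge n,\qquad f_{i+1}>f_i/4 .$$
After $j:=\lfloor J/2\rfloor$ stages we still have $f\ge\varepsilon^2/\sigma$, so these stages precede $T$. For $R\ge2$, Theorem 2(i) shows that each has expected length at least $c\Phi_R(N)$.

For $R=1$, each stage contains $cN$ reductions with conditional probability at least $\frac12$. The number of such stages is at most $j$ and has mean at least $j/2$. So it is at least $j/4$ with probability at least $\frac13$.

On this event $\delta\le\theta^{cNJ}\sqrt{2F/\lambda}$ after the $j$ stages, while $\|x\|$ must still fall from at least $\sqrt2\,\varepsilon/\sigma$ to $\varepsilon/\sigma$. This takes at least $c\,\theta^{-cNJ}e^{-J/2}$ lines, which is $e^{\Omega(NJ)}$ because $N\ge C_0$. □

## 5 Other distributions of the directions

One might hope to make failures rarer by using orthogonal, sparse or otherwise correlated directions. The exponent cannot be improved in this way.

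**Theorem 6** *Let $1\le R<n$. Suppose that the sweeps of Algorithm 1 use independent draws $(d_1,\dots,d_R)$ from an arbitrary fixed distribution on $R$-tuples of unit vectors. Assume (A3) and $LF\ge C_0\varepsilon^2$, and put $N:=nLF/\varepsilon^2$. Then there is a convex function satisfying (A1) and (A2), with initial gap $F$, for which with probability at least $\frac12$*
$$T\ge e^{cN}\quad(R=1),\qquad T\ge cN^{R/(R-1)}\quad(R\ge2).$$
*Here $c$ and $C_0$ may also depend on $R$, but not on $n$ or on the distribution.*

*Proof* Take $q$ from Proposition 4 in Section 8.2, and let $f(x):=\phi_{2\varepsilon}(q^Tx)$. In the stage with $W=F/2$ that begins at $x^0$, the gradient is $\pm2\varepsilon q$. Hence (S1) and (S2) hold with $a=1/(32R^{3/2})$ and $b=R+1$. For $R\ge2$ apply Theorem 2(i). For $R=1$ argue as in Case 1 of Theorem 3. □

The restriction $R<n$ is necessary. With the $n$ coordinate directions, a failed sweep implies $\|g\|\le\sqrt n(L+\lambda)\delta/2$ by Proposition 1(i). Then $\Delta\ge c\varepsilon^2/(nL)$ until time $T$, and $T=\mathcal O(nN)$.

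## 6 The stopping test

**VRBBO-basic** stops after the first failed sweep with $\Delta\le\Delta_{\min}$. Theorem 3 of [7] states that $\Delta_{\min}=\Theta(\varepsilon^2/n)$ and $R=\lceil\log_2\eta^{-1}\rceil$ yield a point with $\|g\|=\mathcal O(\varepsilon)$, with probability at least $1-\eta$.

The proof applies the failure probability of one given sweep to the first sweep that fails. But there may be many opportunities to fail. The next result allows arbitrary step lengths, including exact line searches.

**Theorem 7** *Let $f(x)=\frac12\|x\|^2$, $\|x^0\|=1$ and $0<\varepsilon\le1$. Consider any method that*

- *works in sweeps of $R$ lines through the current point, with independent directions from the cube;*
- *evaluates $f$ only on these lines, and moves only for a gain above $\Delta$;*
- *starts with $\varepsilon^2/n\le\Delta\le1$ and divides $\Delta$ by $Q$ after each sweep without a move;*
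- *stops after the first such sweep with $\Delta\le\varepsilon^2/n$.*

*The probability that it evaluates any point with $\|g\|\le\frac12$ is at most*
$$C\,\frac{\log n+\varepsilon^{-R}}n,$$
*where $C$ depends only on $R$ and $Q$.*

*Proof* The largest gain on a line through $x$ is $\|x\|^2\xi^2/(2n)\le\xi^2/(2n)$. Thus a sweep fails if all its lines have $\xi\le u:=\sqrt{2n\Delta}$.

The values of $u$ form a geometric sequence in $(\varepsilon\sqrt{2/Q},\sqrt{2n}\,]$. By (2), the expected number of sweeps is at most
$$\sum_u\big(30/\min\{u,1\}\big)^R\le C(\log n+\varepsilon^{-R}).$$

Every evaluated point has $f\ge\frac12-\sum\xi^2/(2n)$, where the sum runs over all probed lines. A point with $\|g\|\le\frac12$ has $f\le\frac18$. Since $\xi^2$ has conditional mean $1$, Markov's inequality gives the claim. □

For fixed $R$ and $\varepsilon=n^{-1/(2R)}$, both $\varepsilon$ and this probability tend to zero as $n\to\infty$. The theorem covers **VRBBO-basic** with unit scaling, once its factor $\gamma_{\min}$ is absorbed into $\Delta$. Hence the gradient bound of [7, Theorem 3] cannot hold with a constant independent of $n$.

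For **VRBBO-core**, a logarithmic $R$ gives a valid guarantee for the returned point itself.

**Theorem 8** *Assume (A1)–(A3), $LF\ge\varepsilon^2$ and $0<\eta<1$. Put $N:=nLF/\varepsilon^2$ and*
$$\Delta_{\min}:=\frac{\lambda\varepsilon^2}{32Qn(L+\lambda)^2},\qquad R:=\Big\lceil\log_4\frac{1+QF/\Delta_{\min}}{\eta}\Big\rceil .$$
*Stop Algorithm 1 after the first failed sweep with $\Delta\le\Delta_{\min}$. Then the final point satisfies $\|g\|\le\varepsilon$ with probability at least $1-\eta$. The expected number of lines is*
$$\mathcal O\Big(N\Big(1+\frac{\log\eta^{-1}}{\log N}\Big)\Big).$$

*Proof* All thresholds used exceed $\Delta_{\min}/Q$. So there are at most $QF/\Delta_{\min}=\mathcal O(N)$ successes and $\mathcal O(\log N)$ reductions. Since $R=\mathcal O(\log(N/\eta))$, Proposition 3 gives the bound on the number of lines.

At most $1+QF/\Delta_{\min}$ sweeps have $\Delta\le\Delta_{\min}$. For $m\equiv\varepsilon$, (3) gives $G=\Delta_{\min}$. The argument for (4) then shows that each such sweep beginning at a point with $\|g\|>\varepsilon$ fails with probability at most $4^{-R}$. A union bound completes the proof. □

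## 7 Conclusion

A random line search whose step never grows can attain the order $n\varepsilon^{-2}$, previously obtained with growing or prescribed steps. For **VRBBO-core** under (A1)–(A3), and $R\le n\log N$, this happens exactly when a sweep has $\Theta(\log N)$ lines. Fewer lines cost a factor $N^{1/(R-1)}$, and a single line costs exponential time. More lines cost a factor $R/\log N$.

The stored step factors and the quasi-Newton and cumulative directions of the full solver are outside our complexity analysis. The example in Section 6 shows that better step lengths alone cannot make the stopping test reliable for constant $R$.

## 8 Tools

### 8.1 Proof of Proposition 2

The distribution of $d$ is invariant under sign changes and permutations of the coordinates. Hence $\mathbf E\,dd^T$ is $1/n$ times the identity matrix, and $\mathbf E\xi^2=1$.

By Brunn's theorem, $q^Tp$ has an even density that is nonincreasing on $[0,\infty)$. Ball's theorem [1] states that every hyperplane section of the unit cube has volume at most $\sqrt2$, so this density is at most $\sqrt2$. Since $\|p\|\le\sqrt n/2$, the event $\xi\le s$ implies $|q^Tp|\le s/2$. This proves the upper bound in (2).

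For the lower bound put $t:=s/20$. As $q^Tp$ has variance $1/12$, Chebyshev's inequality gives $\Pr(|q^Tp|\le\frac12)\ge\frac23$. Monotonicity of the density then gives $\Pr(|q^Tp|\le t)\ge4t/3$.

The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. The part of the slab $|q^Tp|\le t$ with $\|p\|\le\sqrt n/20$ therefore has volume at most
$$2t\Big(\frac{2\pi e\,n}{400(n-1)}\Big)^{(n-1)/2}\le0.6\,t .$$
On the rest of the slab, $\xi\le s$. Hence $\Pr(\xi\le s)\ge(\frac43-0.6)\,t\ge s/30$.

Finally let $q=e_1$. The level sets of $\xi$ are null sets because $n\ge2$. The event $\xi^2>12$ implies $\|p\|^2<n/48$, which has probability at most $e^{-n/8}$ by Hoeffding's inequality. Thus
$$\mathbf E[\xi^2\mathbf 1_{\xi^2>12}]\le ne^{-n/8}\le35/n .\qquad\square$$

### 8.2 A gradient that is often missed

The following argument selects one gradient direction that is unfavourable at all step lengths simultaneously.

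**Proposition 4** *Let $(d_1,\dots,d_R)$ be a random tuple of unit vectors in $\mathbb R^n$, where $R<n$. There is a unit vector $q$ such that $\xi_t:=\sqrt n\,|q^Td_t|$ satisfies*
$$\mathbf E\sum_t\xi_t^2\le R(R+1),\qquad\Pr\big(\max_t\xi_t\le s\big)\ge\Big(\frac s{32R^{3/2}}\Big)^R\quad(0<s\le1).$$

*Proof* Choose the $R+1$ coordinates $i$ with the smallest values of $\mathbf E\sum_t(d_t)_i^2$. Let $d_t'\in\mathbb R^{R+1}$ be the restriction of $d_t$ to them. Then
$$\mathbf E\sum_t\|d_t'\|^2\le R(R+1)/n .$$
This gives the first claim for every unit vector $q$ supported on these coordinates.

Call the tuple **good** if $\sum_t\|d_t'\|^2\le2R(R+1)/n$. This has probability at least $\frac12$. For compact $A\subset\mathbb R^{R+1}$, let $\nu(A)$ be the probability that the tuple is good and some $y\in A$ is orthogonal to all $d'_t$. The set function $\nu$ is subadditive.

Any $R$ vectors in $\mathbb R^{R+1}$ have a common nonzero orthogonal vector. It can be scaled to lie in one of the $R+1$ facets $\{y\in[-1,1]^{R+1}:y_i=1\}$. So some facet $A_0$ has $\nu(A_0)\ge1/(2R+2)\ge4^{-R}$.

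Repeatedly bisect all edges and keep a subcube with the largest value of $\nu$. This gives nested closed $R$-dimensional cubes $A_j$ of side $2^{1-j}$ with $\nu(A_j)\ge4^{-R}2^{-jR}$. Their common point $y^*$ has $\|y^*\|\ge1$. Let $q$ be $y^*/\|y^*\|$, padded with zeros.

On the event defining $\nu(A_j)$,
$$\xi_t\le\sqrt n\,\|d_t'\|\operatorname{diam}A_j\le4R^{3/2}2^{-j}\qquad\text{for all }t .$$
Choose the smallest $j$ for which the right-hand side is at most $s$. Then $2^{-j}>s/(8R^{3/2})$, and the second claim follows. □
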